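\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{Opt}}
\newcommand{\eps}{\varepsilon}

\title{Cost curves of buffer downscaling on line metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a line of $n$ equidistant sites, halving a reordering buffer can raise the
optimal cost by a factor of $\Omega(\log n)$. We determine what a single input
can do at many buffer sizes simultaneously. For sufficiently large $n$ and any
finite list of sizes $\kappa,2\kappa,4\kappa,\ldots$ with $\kappa\ge\log_2 n$,
we characterize the possible lists of optimal costs, up to scaling and constant
factors. Apart from monotonicity, the only constraint is a new inequality,
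$\OPT(h)=O(k/h)\cdot\sum_{0\le t<\log_2 n}\OPT(2^tk)$ for $h\le k$.
In particular, the logarithmic price can recur once per $\log n$ doublings of
the buffer, but on every input the prices of $\log n$ consecutive doublings
sum to only $O(\log n)$.
\end{abstract}

\section{Introduction}

An input of the reordering buffer problem is a sequence of requests at sites of
a metric space. After each arrival, a server may move, and it serves all pending
requests at the sites it occupies. With a buffer of size $k$, at most $k-1$
requests may remain pending before the next arrival, and none at the end. We
write $\OPT(k)$ for the least total distance needed on a given input.
Throughout, $n\ge2$ is the number of sites, logarithms are binary, and
$\Lambda=\lceil\log n\rceil$.

The problem is due to R\"acke, Sohler and Westermann~\cite{RSW}. Gamzu and
Segev~\cite{GS} gave an $O(\log n)$-competitive algorithm for a line of $n$
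equidistant sites.

\subsection{Comparing two buffer sizes}

A guarantee against an optimum with a smaller buffer turns into an ordinary
guarantee once the two optima are compared. Englert and Westermann~\cite{EW}
used this two-stage approach on uniform metrics, where
$\OPT(k)=O(\log k)\cdot\OPT(4k)$; Aboud~\cite{Aboud} showed that this bound is
tight. On the line, Barman, Chawla and Umboh~\cite[Appendix~A]{BCU} found a gap
of $\Omega(k)$ between buffers $k/4$ and $k$ for $n=2^k$. Bienkowski et
al.~\cite{B} proved a gap of $\Omega(\min\{k,\log n\})$ between buffers
$(1-\delta)k$ and $k$, for every constant $\delta\in(0,1)$. They also noted that
the analysis in~\cite{GS} extends to unequal buffers, which gives
\begin{equation}\label{eq:old}
\OPT(h)=O\big((k/h)\log n\big)\cdot\OPT(k)\qquad\text{for } h\le k.
\end{equation}

Thus the logarithmic gap cannot be enlarged. However, the input of~\cite{B} is
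built for one buffer size, and one may ask how many such gaps fit into the same
input. Bound~\eqref{eq:old} allows the cost to fall by a factor of $\log n$ once
in every $\log\log n$ doublings. Fixing the input and varying the capacity is
the viewpoint of Young's loose competitiveness for caching~\cite{Young}.

\subsection{Comparing all buffer sizes (our result)}

Our first theorem replaces the $\log n$ copies of $\OPT(k)$ in~\eqref{eq:old} by
the optima for $\log n$ growing buffers.

\begin{theorem}\label{thm:ineq}
There is an absolute constant $C_0$ such that on any $n$-vertex tree with unit
edges, for any input and all integers $1\le h\le k$,
\[
\OPT(h)\le C_0\cdot\frac kh\cdot\sum_{t=0}^{\Lambda-1}\OPT(2^tk).
\]
\end{theorem}

Call a positive nonincreasing sequence $(a_j)_{j\ge0}$ \emph{$C$-admissible} if
\[
a_i\le C\cdot2^{j-i}\sum_{t=0}^{\Lambda-1}a_{j+t}\qquad\text{for all } i<j.
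\]
By Theorem~\ref{thm:ineq}, the sequence $\OPT(2^j\kappa)$ is $C_0$-admissible
for every $\kappa$ and every input of nonzero cost. Our main construction shows
that the converse holds already on the line.

\begin{theorem}\label{thm:curve}
There is an absolute constant $n_0$ with the following property. Fix a line of
$n\ge n_0$ equidistant sites, integers $\kappa\ge\Lambda$ and $J\ge0$, and a
$C$-admissible sequence $(a_j)$, where $C\ge2$. There exist an input and a
number $M>0$ such that
\[
Ma_j\le\OPT(2^j\kappa)\le O(C\log C)\cdot Ma_j\qquad\text{for all } 0\le j\le J.
\]
\end{theorem}

All hidden constants are absolute; in particular, they do not grow with $J$. We
do not optimize them. The characterization does not address buffers smaller than
$\log n$, or the shape of the curve within one doubling. It has the following
consequences.

\begin{corollary}\label{cor}
Consider inputs of nonzero cost on a line of $n$ equidistant sites.
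\begin{enumerate}
\item[(a)] For every input and all integers $c\ge2$ and $k,m\ge1$,
\[
\sum_{j=0}^{m-1}\frac{\OPT(c^jk)}{\OPT(c^{j+1}k)}=O\big(c^2(m+\log n)\big).
\]
\item[(b)] If $\OPT(k)\ge\eps\Lambda\cdot\OPT(2k)$ with $0<\eps\le1$, then
$\OPT(k')=\Omega(\eps)\cdot\OPT(2k)$ for all $k'\le n^{\eps/(4C_0)}k$.
\item[(c)] For $n\ge n_0$ and all integers $k\ge\Lambda$, $2\le L\le\Lambda$ and
$m\ge1$, there is one input on which $\OPT(2^{j-1}k)=\Omega(L)\cdot\OPT(2^jk)$
for every positive multiple $j\le m$ of $L$.
\end{enumerate}
\end{corollary}

By (b), a logarithmic gap is always followed by a polynomially long range in
which more buffer helps by only a constant factor. By (c), the next logarithmic
gap can come after a polynomially long range. By (a), the two-stage approach
loses only a constant on average. Indeed, suppose that for a constant $c$ and
all $k$, an algorithm with buffer $ck$ pays $O(\OPT(k))$, as the offline
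algorithm of~\cite{BCU} does for $c=5$. Then on every input its ratio to the
optimum with the \emph{same} buffer has arithmetic mean $O(1)$ over the sizes
$ck,c^2k,\ldots,c^\Lambda k$.

\section{Main construction}\label{sec:main}

In this section and the next, $K=1000$, $n\ge n_0=2^{2K}$ and
$\kappa\ge\Lambda$. We first realize a restricted family of curves. The next
section assembles all admissible curves from them.

A \emph{staircase} consists of integer positions $j_0>\cdots>j_m\ge0$, called
\emph{jumps}, and integer \emph{ratios} $L_0,\ldots,L_m\ge2$. We identify it
with the function $g(j)=\prod_{i:\,j_i\ge j}L_i$. Put $T_0=\infty$,
$T_i=j_{i-1}-j_i$ for $i\ge1$, $p_{-1}=1$ and $p_i=L_0\cdots L_i$. The staircase
is \emph{simple} if
\begin{itemize}
\item its first ratio $P=L_0$ is at most $\Lambda/K$;
\item each index $i\ge1$ either has $L_i=2$ or is \emph{large}, meaning
$K\le L_i\le T_i/K$;
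\item the ratios of the large indices sum to at most $\frac12\log P$.
\end{itemize}

\begin{lemma}\label{lem:key}
Let $g$ be a simple staircase and $D=100\cdot2^P$. There is a random sequence of
$O(4^P2^{j_0}\kappa)$ requests at sites $0,\ldots,D$, called a \emph{phase},
with the following properties.
\begin{enumerate}
\item[(i)] For each $j\ge0$, an algorithm with an empty buffer of size
$2^j\kappa$ can start at site $0$, serve the phase and return to $0$ at expected
cost $O(g(j)D)$.
\item[(ii)] For each $0\le j\le j_0$, every algorithm with buffer $2^j\kappa$
pays $\Omega(g(j)D)$ during the phase, regardless of its initial state and of
the random choices.
\end{enumerate}
\end{lemma}

From~\cite{BCU,B} we take the idea of dragging the server along the line by
anchors, while other requests appear ahead of it at $P$ distance scales. This
produces the first jump. The other jumps come from a nested timing of the
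requests within each scale. The load of one scale then fluctuates, and we use
random offsets to keep the total load steady.

Let $k_i=2^{j_i}\kappa$ and $\lambda_i=k_i/(6p_i)$. Requests arrive at real
times in $[0,D)$. At each time $t$ that is a multiple of $1/(2^Pk_0)$, one
\emph{anchor} request arrives at site $\lfloor t\rfloor$. The \emph{basic
trajectory} is at site $\lfloor t\rfloor$ at each time $t\in[0,D]$.

For each \emph{rank} $s\in\{1,\ldots,P\}$, draw an independent uniform offset
$\phi_s\in[0,2^s)$. The \emph{blocks} of rank $s$ and \emph{depth} $0$ are the
time intervals $(\tau,\tau+2^s]$, where $\tau=\phi_s+z2^s$ for an integer
$0\le z<0.9D/2^s$. The site of such a block is $\lfloor\tau\rfloor+10\cdot2^s$.
For $i=1,\ldots,m$, split each block of depth $i-1$ into $L_i$ consecutive
left-open, right-closed \emph{children} of depth $i$, which inherit its rank and
site. If $L_i=2$, the children have equal lengths. If $i$ is large, each child
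is $0.9$ times as long as the preceding one. The \emph{weight} of a block $B$ of
rank $s$ and depth $i$ is
\[
w(B)=\lambda_i2^s/|B|.
\]
We use four properties of blocks.
\begin{enumerate}
\item[(B1)] The sum of $2^{\text{rank}}$ over all blocks of depth $i$ is
$0.9Dp_i$.
\item[(B2)] A child $B$ and its earlier siblings weigh at most $10w(B)$ in
total. The total length of $B$ and its later siblings is at most $10|B|$.
\item[(B3)] The children of $B$ weigh at most $w(B)$ in total.
\item[(B4)] A block of depth $i$ has length at least $2^{-i-P}$ and weight at
most $k_i/(6\sqrt P)$.
\end{enumerate}
The first two are immediate. For the others, note that if $i$ is large, each
child takes at least a fraction $0.9^{L_i}/L_i\ge2^{-L_i}$ of its parent's
length. As $\lambda_{i-1}/\lambda_i=2^{T_i}L_i$, the children's total weight
divided by the parent's is at most $2^{L_i-T_i}$ for large $i$, and is
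$2^{1-T_i}$ otherwise. This gives (B3). If $e$ of the ratios $L_1,\ldots,L_i$
equal $2$, then $|B|\ge2^{s-e}/\sqrt P$ and $p_i\ge2^eP$, which gives (B4).

At its right end, each block \emph{releases} its weight minus the total weight
of its children. Each block of depth $0$ issues requests at its site so that the
number issued is always the floor of the weight released so far by it and its
descendants. Over any time interval, these two amounts differ by less than $1$.
Simultaneous requests are listed rank by rank, the anchor last. The phase has
$100\cdot4^Pk_0$ anchors and at most $Dk_0$ other requests.

\subsection{Upper bound for buffers above a jump}

\begin{lemma}\label{lem:upper}
The phase satisfies property (i) of Lemma~\ref{lem:key}.
\end{lemma}

\begin{proof}
Let $k=2^j\kappa$. The algorithm follows the basic trajectory and then returns
to $0$. This costs $2D$ and serves all anchors on arrival. For $j>j_0$ nothing
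else is needed: at most $10$ blocks of depth $0$ per rank have pending requests,
so at most $10P\lambda_0=\frac53k_0\le k-1$ requests are stored.

For $j\le j_0$ we add detours. A \emph{flush} at an end of a block is a round
trip from the basic trajectory to the block's site. Requests of that rank
arriving there at that moment are served on arrival. A flush of rank $s$ costs
at most $20\cdot2^s$. By (B1), flushing at both ends of all blocks of depth $d$
costs at most $40Dp_d$. If $j\le j_m$, we do so for $d=m$ and store nothing.

Otherwise $j_i<j\le j_{i-1}$ for some $i\ge1$, so $k\ge2k_i$ and $g(j)=p_{i-1}$.
Let $X_d(t)$ be the total weight of the depth-$d$ blocks containing time $t$.
For each integer $r\ge0$ with $d=i+6r\le m$, call a block of depth $d$
\emph{good} if $X_d\le1.1\cdot2^rk_d/6$ just after its left end, and \emph{bad}
otherwise. We flush at both ends of
\begin{itemize}
\item every block of depth $i-1$, and
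\item every block of depth $\min\{d+6,m\}$ that equals or descends from a bad
block of depth $d$.
\end{itemize}

\emph{Feasibility.} Fix a time $t$ and a rank. Among the blocks of this rank
containing $t$, let $B$ be the good one of least depth. If there is none, no
request of this rank is stored. If $B$ has depth $i$, the stored requests were
issued during $B$ and its earlier siblings. If it is deeper, they were issued
during $B$. Weight released by an ancestor at the right end of $B$ is served by
a flush. By (B2), at most $10w(B)+1$ requests of this rank are stored.

The good blocks of depth $d=i+6r$ containing $t$ weigh at most
$1.1\cdot2^rk_d/6$ in total, since all of them were counted just after the last
of them began. As $k_{i+6r}\le2^{-6r}k_i$, the number of stored requests is at
most
\[
P+\frac{11}6k_i\sum_{r\ge0}2^{-5r}\le\frac kK+1.9k_i\le k-1.
\]

\emph{Cost.} Fix a block of depth $d=i+6r$ and condition on the offset of its
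rank. Just after its left end, the contributions of the other ranks to $X_d$ are
independent. A rank $s$ has $p_d/P$ positions of depth-$d$ blocks $B$ within its
period. Each position covers a given time with probability at most $|B|/2^s$, so
the mean contribution of the rank is at most $\lambda_dp_d/P=k_d/(6P)$.

Divide all contributions by $k_d/(6\sqrt P)$. By (B4) they now lie in $[0,1]$,
and the means of the other ranks sum to at most $\sqrt P$. The exponential
moment bound with $\eta=0.09$ shows that the block is bad with probability at
most
\[
\exp\big(\eta+(e^\eta-1)\sqrt P-1.1\eta2^r\sqrt P\big)
\le2\exp\big(-2^r\sqrt P/250\big).
\]
The large ratios have product at most $\sqrt P$, so
$p_{\min\{d+6,m\}}\le2^{6r+7}\sqrt P\,p_{i-1}$. The expected cost of all flushes
is therefore at most
\[
40Dp_{i-1}\Big(1+\sum_{r\ge0}2^{6r+8}\sqrt P\,e^{-2^r\sqrt P/250}\Big)
=O(Dp_{i-1}).\qedhere
\]
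\end{proof}

\subsection{Lower bound for buffers below a jump}

Call an index $i$ \emph{sharp} if it is $0$ or large. Let $\bar k_i=k_i$ for
sharp $i$, and $\bar k_i=k_i/16$ otherwise.

\begin{lemma}\label{lem:lower}
Every algorithm with a buffer of size $k$, where $\kappa\le k\le\bar k_i$, pays
$\Omega(p_iD)$ during the phase.
\end{lemma}

\begin{proof}
Consider the blocks of depth $i$. For $i\ge1$, a block \emph{waits} from its
right end to the right end of its parent. For $i=0$, the block $(\tau,\tau+2^s]$
waits during $(\tau+2^s,\tau+9\cdot2^s)$. Let $W$ be the time integral of the
total weight of waiting blocks.

For $i=0$, each block of rank $s$ contributes $8\lambda_02^s$ to $W$. For large
$i$, the children of one parent contribute
\[
\lambda_i2^s\sum_{r=1}^{L_i-1}(L_i-r)\,0.9^r\ge\lambda_i2^s(9L_i-90)
\ge8L_i\lambda_i2^s.
\]
In the remaining case, two siblings contribute $\lambda_i2^s$. By (B1),
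$W\ge1.2\bar k_iD$ in all three cases.

A waiting block is \emph{intact} if the server has not been at its site after
the block's left end. For $i\ge1$, the intact blocks of one rank are consecutive
siblings. For $i=0$, there are at most $8$ of them. Hence the number of pending
requests is at least the total intact weight minus $8P$.

We bound how much of $W$ is lost by blocks that are not intact. Split $[0,D)$
into \emph{cells} $[z2^{-i-P},(z+1)2^{-i-P})$. A cell contains $2^{-i}k_0\ge k$
anchors at one site, so the server is at that site at some moment of the cell.
Suppose it travels distance $x$ in the cell. From the start of a rank-$s$ block
until its waiting ends, its site is at least $2^s$ ahead of the anchors. So
visits in this cell affect only ranks with $2^s\le x$.

For $i\ge1$, the cell meets at most two blocks $B$ of rank $s$, by (B4). Visits
during $B$ affect only $B$ and its earlier siblings, and only until their parent
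ends. By (B2), they remove at most $10w(B)\cdot10|B|=100\lambda_i2^s$ from $W$.
For $i=0$, the cell affects at most $10$ blocks of rank $s$, and the loss is at
most $80\lambda_02^s$. Summed over ranks, the loss in the cell is at most
$400\lambda_ix$.

Integrating the number of pending requests over time, we obtain
\[
\bar k_iD\ge1.2\bar k_iD-8PD-400\lambda_i\cdot\text{cost}.
\]
Since $8P\le8\kappa/K\le0.1\bar k_i$, the cost is at least
$\bar k_iD/(4000\lambda_i)=\Omega(p_iD)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Only (ii) remains. Let $i$ be the last index with $j_i\ge j$, so that $g(j)=p_i$
and $2^j\kappa\le k_i$. If there is a sharp index among $i-3,\ldots,i$, apply
Lemma~\ref{lem:lower} to the last such index $i'$; it has $p_{i'}\ge p_i/8$.
Otherwise $i\ge4$, $k_i\le k_{i-4}/16\le\bar k_{i-4}$ and $p_{i-4}=p_i/16$, and
we apply the lemma to $i-4$.
\end{proof}

\section{Realizing arbitrary cost curves}

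Fix $J$. A function $f$ is \emph{realizable} if, for every sufficiently large
$M$, some request sequence has the following two properties for all
$0\le j\le J$. Every algorithm with buffer $2^j\kappa$ pays $\Omega(Mf(j))$
during the sequence, whatever its initial state. Some such algorithm, starting
and ending at site $0$ with an empty buffer, pays $O(Mf(j))$. Both bounds add up
under concatenation. Thus finite positive combinations of realizable functions
are realizable with the same constants.

Define $L(T)=\lfloor\min\{T,\Lambda\}/K\rfloor$ if $\min\{T,\Lambda\}\ge K^2$,
and $L(T)=2$ otherwise. Then
\begin{equation}\label{eq:L}
\min\{T,\Lambda\}\le K^2L(T).
\end{equation}
A staircase is \emph{regular} if $L_i=L(T_i)$ for all $i$. The constant $1$
counts as a regular staircase without jumps.

\begin{lemma}\label{lem:regular}
Every regular staircase is realizable.
\end{lemma}

\begin{proof}
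The constant $1$ is realized by alternating packets of $2^J\kappa$ requests at
sites $0$ and $1$.

Next, take a simple staircase $f$ with first jump $u$ and first ratio $P$.
Concatenate $\lceil M/D\rceil$ independent phases for $f$. By
Lemma~\ref{lem:key} and the law of large numbers, for large $M$ some outcome can
be served at cost $O(Mf(j))$ for every $j\le J$. It forces cost $\Omega(Mf(j))$
for $j\le u$. A buffer that holds several whole phases can also serve them
together, at cost $2D$. For large $M$, the upper bound thus improves to
$O(M\hat f(j))$, where
\[
\hat f(j)=f(j)\quad\text{for } j\le u,\qquad
\hat f(j)=\min\{1,4^P2^{u-j}\}\quad\text{for } j>u.
\]

Now let $g$ be regular. We cut it into simple staircases whose tails $\hat f$
stay below $O(g)$. Put $b_i=p_{i-1}2^{j_i}$. Call $i$ a \emph{leader} if $i=0$ or
\begin{equation}\label{eq:leader}
b_i2^{T_i/2}\le\tfrac12\min_{i'<i}b_{i'}.
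\end{equation}
For a leader $i$, let $f_i$ be the staircase formed by the jumps from $i$ up to,
but excluding, the next leader.

\emph{Each $f_i$ is simple.} Only the sum of the large ratios needs checking.
Let $H_l=L_lb_l/\min_{l'\le l}b_{l'}\ge2$. For $l\ge1$ we have
$b_l/\min_{l'<l}b_{l'}=H_{l-1}2^{-T_l}$, and so
\[
H_l=L_l\max\{1,H_{l-1}2^{-T_l}\}.
\]
A leader has $H_l=L_l$. A non-leader with $L_l=2$ has $H_l\le H_{l-1}$. A large
non-leader has $\log L_l\le T_l/8$ and, as~\eqref{eq:leader} fails,
$\log H_{l-1}>T_l/2-1\ge3T_l/8$. Hence it has $\log H_l\le\log H_{l-1}-T_l/4$.
So the gaps $T_l$ of the large non-leaders of $f_i$ sum to at most $4\log L_i$,
and their ratios sum to at most $(4/K)\log L_i$.

Concatenate the sequence for the constant $1$, with parameter $M$, and the
sequences for all $f_i$, with parameters $p_{i-1}M$. For $j>j_0$, the first
sequence forces cost $\Omega(Mg(j))$. For $j\le j_0$, the last leader $i$ with
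$j_i\ge j$ does so, because $p_{i-1}f_i(j)=g(j)$.

It remains to show that $\sum_ip_{i-1}\hat f_i(j)=O(g(j))$, the sum being over
leaders. The terms with $j_i\ge j$ at least double from one to the next, so they
sum to at most $2g(j)$. Let $l$ be the first index with $j_l<j$, if there is
one. Then $g(j)=p_{l-1}\ge b_l2^{-j}$. If $l$ is a leader, its term is at most
$g(j)$. A leader $i>l$ has $4^{L_i}\le16\cdot2^{T_i/2}$, so its term is at most
$16b_i2^{T_i/2}2^{-j}$. By~\eqref{eq:leader}, the numbers $b_i2^{T_i/2}$ of
these leaders are at most $b_l/2,b_l/4,\ldots$, in order. Their terms sum to at
most $16g(j)$.
\end{proof}

\begin{lemma}\label{lem:mix}
Let $(a_j)$ be $C$-admissible, with $C\ge2$ and $a_j=1$ for $j\ge J$. Some
finite convex combination $x$ of regular staircases satisfies
$x_j\le a_j\le O(C\log C)\cdot x_j$ for all $j\ge0$.
\end{lemma}

\begin{proof}
Start with the constant $1$ and process $j=J-1,\ldots,0$. Consider a staircase
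$g$ of the current combination; its jumps lie above $j$. Let $T$ be the distance
from $j$ to its lowest jump, or $\infty$ if it has none. Adding a jump at $j$
with ratio $L(T)$ keeps $g$ regular and does not change it above $j$.
By~\eqref{eq:L},
\[
\sum_{t=1}^{\Lambda}g(j+t)
\le\min\{T,\Lambda\}\,g(j+1)+\sum_i\min\{T_i,\Lambda\}\,p_{i-1}
\le K^2L(T)g(j+1)+K^2\sum_ip_i.
\]
As $\sum_ip_i\le2g(j+1)$, this is at most $2K^2L(T)g(j+1)$. Write
$S_q=\sum_{t=0}^{\Lambda-1}x_{q+t}$. Adding the jump to all staircases would
therefore give a value
\[
y_j\ge\max\{2x_{j+1},\;S_{j+1}/(2K^2)\}
\]
at $j$. Adding it to none gives $x_{j+1}\le a_j$. We add it to a suitable
fraction of each staircase, so that $x_j=\min\{a_j,y_j\}$.

Let $\alpha$ be the least positive integer with $2^\alpha\ge4K^2C(\alpha+3)$;
then $2^\alpha=O(C\log C)$. We prove $a_j\le2^\alpha x_j$ by downward induction.
Call $j$ \emph{tight} if $x_j=a_j$, as holds for all $j\ge J$. Suppose $j$ is
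not tight, and let $q$ be the first tight index above it. Then
\[
x_j\ge2^{q-1-j}x_{q-1}\ge2^{q-j}S_q/(4K^2).
\]
Split $q,\ldots,q+\Lambda-1$ into runs, each consisting of a tight index $u$
followed by non-tight ones. Within a run $x_{u+t}\le2^{1-t}x_u$. Monotonicity
and the induction hypothesis give $a_{u+t}\le\min\{1,2^{\alpha+1-t}\}\,x_u$. So
$a$ sums to at most $(\alpha+3)x_u$ over the run. By admissibility,
\[
a_j\le C2^{q-j}(\alpha+3)S_q\le4K^2C(\alpha+3)x_j\le2^\alpha x_j.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
Replacing $a_j$ by $a_J$ for all $j>J$ preserves admissibility, and so does
scaling to $a_J=1$. The combination from Lemma~\ref{lem:mix} is realizable by
Lemma~\ref{lem:regular}. A different starting site adds at most $n$ to the cost,
which is negligible for large $M$.
\end{proof}

\section{Every cost curve is admissible}

We now prove Theorem~\ref{thm:ineq}. For $0\le j<\Lambda$, let $A_j$ be an
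optimal algorithm with buffer $2^jk$ and let $F_j$ be its cost. Put
$F=\sum_jF_j$. Keeping $\Lambda$ fixed, restrict the tree to the part spanned by
the requests and the starting site. Let $V$ be its vertex set and $n=|V|$. We
may assume $n\ge2$, and then $n\le2F_0$ and $n\le2^\Lambda$. For a subtree $U$,
we write $\|U\|$ for its number of edges.

Our algorithm with buffer $h$ follows $A_0$ and makes extra tours. It keeps a
fading record of the requests it has served. Each request has a \emph{mass},
initially $1$, and $\mu(v)$ is the total mass of the requests it has served at
$v$. To \emph{discount} a subtree is to tour it and then divide the masses of
all requests in it by $4$. We will maintain the invariant
\begin{equation}\label{eq:inv}
\mu(V)+(\text{number of pending requests})\le14k.
\end{equation}

\subsection{A potential function}

Let $\pi_i=2^{i-I-1}n/k$ for $0\le i\le I+1$, with $I$ so large that
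$14k\pi_0<1$. For a \emph{root} $z\in V$, define
\[
\Phi_z(\mu)=\sum_{i=0}^{I}\ \min_{U\ni z}\big(\|U\|+\pi_i\,\mu(V\setminus U)\big),
\]
where $U$ ranges over subtrees. Under~\eqref{eq:inv}, $0\le\Phi_z\le14n$.

We use the standard monotonicity of parametric minimizers. Up to an additive
constant, the objective for a price $\pi$ is $c(U)=\sum_{v\in U}(1-\pi\mu(v))$.
Subtrees containing $z$ are closed under union and intersection. If $c'$
corresponds to $\pi'\mu'\ge\pi\mu$, then
$c(U\cap U')+c'(U\cup U')\le c(U)+c'(U')$. Hence there is a unique
inclusion-minimal minimizer, and it grows with $\pi\mu$. For a mass function of
total at most $14k$, these minimizers form a \emph{chain}
$\{z\}=U_0\subseteq\cdots\subseteq U_I$. We set $U_{I+1}=V$ and call the vertex
sets $Y_l=U_l\setminus U_{l-1}$, $1\le l\le I+1$, the \emph{layers}.

\begin{lemma}\label{lem:discount}
Under~\eqref{eq:inv}, dividing $\mu$ by $4$ on a subtree $H\ni z$ decreases
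$\Phi_z$ by at most $6\|H\|$.
\end{lemma}

\begin{proof}
Take the chain of the new mass function $\mu'$. Comparing $U_{l-1}$ with
$U_{l-1}\cup(H\cap U_l)$ gives $\pi_{l-1}\mu'(H\cap Y_l)\le|H\cap Y_l|$. Using
the same chain for $\mu$, we bound the decrease by
\[
3\sum_{i=0}^I\pi_i\,\mu'(H\setminus U_i)
\le6\sum_l\pi_{l-1}\,\mu'(H\cap Y_l)\le6\|H\|.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:tour}
Suppose~\eqref{eq:inv} holds and at least $h/2$ requests are pending. There is a
subtree $U\ni z$ containing a pending request, such that serving all pending
requests in $U$ increases $\Phi_z$ by at least $h\|U\|/(64k)$.
\end{lemma}

\begin{proof}
Let $Q(v)$ count the pending requests at $v$. If $Q(z)>0$, take $U=\{z\}$.
Otherwise take the chain of $\mu+Q$. Put $q_l=Q(Y_l)$, $\omega_l=(\mu+Q)(Y_l)$
for $l\le I$, and $\omega_{I+1}=k$. Then $|Y_l|\le\pi_l\omega_l$: for $l\le I$
compare $U_l$ with $U_{l-1}$, and for $l=I+1$ the right side is $n$.

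Let $\theta=h/(32k)$. As $\sum_l\omega_l\le15k$, the numbers
$q_l-\theta\omega_l$ have a positive sum. Let $r$ be the first index at which
their prefix sum is positive. All suffix sums of the first $r$ numbers are then
positive. Since $\pi_l$ increases, summation by parts gives
\[
\sum_{l\le r}\pi_lq_l>\theta\sum_{l\le r}\pi_l\omega_l\ge\theta\|U_r\|.
\]
Take $U=U_r$. The new mass function is at most $\mu+Q$, so its minimal minimizer
for $\pi_{l-1}$ lies in $U_{l-1}$. For $l\le r$, this minimizer misses the $q_l$
newly served requests in $Y_l$. It is also a candidate for the old mass
function. Hence $\Phi_z$ grows by at least
$\sum_{l\le r}\pi_{l-1}q_l\ge\theta\|U\|/2$.
\end{proof}

\subsection{The algorithm with the smaller buffer}

Split the input into $N$ \emph{windows} of $4k$ requests and a shorter
remainder. Let $\ell_j(t)$ be the distance traveled by $A_j$ in window $t$, and
$v_j(t)$ its position at the end of that window. As in~\cite[Lemma~1]{BCU},
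choose a median $z_t$, so that each component of $V\setminus\{z_t\}$ contains at
most $2k$ requests of window $t$. Since $A_0$ serves more than $3k$ of these
requests within the window, its walk in the window contains $z_t$.

For $1\le t<N$, let $\Delta_j(t)=\mathrm{dist}(v_0(t),v_j(t))+\ell_0(t+1)$. For
each $j$, choose the residue class modulo $2^j$ over which the sum of
$\Delta_j(t)$ is least. Its members are the \emph{$j$-checkpoints}. At a
$j$-checkpoint $t$, let $H_{j,t}$ be the smallest subtree containing $v_0(t)$,
$z_{t+1}$, and the walk of $A_j$ since the previous $j$-checkpoint (or since the
start). The algorithm is as follows.
\begin{enumerate}
\item In window $t$, the root is $z_t$. After each arrival, copy the move of
$A_0$. If $h$ requests are still pending, go to the root, tour subtrees given by
Lemma~\ref{lem:tour} until fewer than $h/2$ are pending, and come back.
\item After window $t<N$, change the root to $z_{t+1}$. Then discount $H_{j,t}$
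for each $j$ for which $t$ is a $j$-checkpoint.
\item In the remainder, tour the whole tree whenever the buffer is full, and
once at the end.
\end{enumerate}

\begin{lemma}\label{lem:inv}
Invariant~\eqref{eq:inv} holds throughout Steps 1 and 2.
\end{lemma}

\begin{proof}
A request becomes \emph{$j$-closed} at the discount of $H_{j,t}$, where $t$ is
the first $j$-checkpoint by which $A_j$ has served it. This discount divides its
mass by $4$. At any moment, at most $2^jk+2^j\cdot4k=5\cdot2^jk$ arrived
requests are not $j$-closed. If $j$ is the least index for which a request is
not closed, its mass is at most $4^{-j}$. Such requests include all pending
ones, which have mass $1$. Their total mass is at most $\sum_j5k2^{-j}\le10k$.

Now consider the requests at one vertex that are closed for every $j$. Group
them by the discount at which they became $(\Lambda-1)$-closed. A group has at
most $5\cdot2^{\Lambda-1}k$ requests. Each was discounted at its $\Lambda$
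closings and once more for every later group. Summed over all vertices, their
mass is at most $n\cdot5\cdot2^{\Lambda-1}k\cdot4^{-\Lambda}\cdot\frac43\le4k$.
\end{proof}

\begin{lemma}\label{lem:losses}
We have $\sum_{j,t}\|H_{j,t}\|\le5F$, and the changes of the root decrease the
potential by at most $56F_0$ in total.
\end{lemma}

\begin{proof}
In the $2^i$ windows ending with window $t$, there arrive $4\cdot2^ik$ requests.
Algorithms $A_i$ and $A_{i+1}$ together leave fewer than $3\cdot2^ik$ of them
unserved, so their walks in these windows share a vertex. If $t<2^i$, their
walks up to window $t$ share the starting site. Summing over $t$ gives
\[
\sum_t\mathrm{dist}(v_i(t),v_{i+1}(t))\le2^i(F_i+F_{i+1})\le2^{i+1}F_i.
\]
The size of $H_{j,t}$ is at most $\Delta_j(t)$ plus the length of the walk of
$A_j$ in its definition. By the choice of checkpoints,
\[
\sum_{j,t}\|H_{j,t}\|\le F+\sum_j2^{-j}\Big(F_0+\sum_{i<j}2^{i+1}F_i\Big)\le5F.
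\]

Suppose the root changes from $z_t$ to $z_{t+1}\ne z_t$. The walk of $A_0$ in
windows $t$ and $t+1$ spans a subtree $R$ that contains both roots and has at
most $\ell=\ell_0(t)+\ell_0(t+1)$ edges. More than $3k$ requests of window $t$
have been served in $R$ and still have mass $1$. A subtree containing $z_{t+1}$
but not $z_t$ misses more than $k$ of them. If $\pi_ik\ge\ell$, adding $R$ to
such a subtree strictly improves it. Then every minimizer for $z_{t+1}$ contains
$z_t$, and the $i$-th term of the potential does not decrease. The other terms
sum to at most $14k\cdot2\ell/k=28\ell$. Summing over $t$ gives $56F_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
Copying $A_0$ costs at most $F_0$, and the discounts cost at most $10F$. Step~3
costs at most $2n(4k/h+2)$. In window $t$, the algorithm goes to the root at
most $1+8k/h$ times, and each round trip costs at most $2\ell_0(t)$.

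The potential stays in $[0,14n]$, and serving requests never decreases it. By
Lemmas~\ref{lem:discount}, \ref{lem:inv} and~\ref{lem:losses}, its total
increase is at most $14n+30F+56F_0=O(F)$. The tours from Lemma~\ref{lem:tour}
cost at most $128k/h$ times this amount. The total cost is $O(k/h)\cdot F$.
\end{proof}

\section{Repeated cost separations}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) Let $a_j=\OPT(c^jk)$. Apply Theorem~\ref{thm:ineq} to the buffers $c^jk$ and
$c^{j+1}k$, and round each $2^t$ down to a power of $c$. Each power occurs at
most $c$ times, so
\[
s_j:=\frac1{a_j}\sum_{t=1}^{\Lambda}a_{j+t}\quad\text{satisfies}\quad
\frac1{C_0c^2}\le s_j\le\Lambda.
\]
The ratio $r_j=a_j/a_{j+1}\ge1$ satisfies $r_js_j\le1+s_{j+1}$. Therefore
$(r_j-1)/(C_0c^2)\le1+s_{j+1}-s_j$. Telescoping gives
$\sum_{j<m}r_j\le m+C_0c^2(m+\Lambda)$.

(b) Let $a_j=\OPT(2^jk)$ and $u=\lceil\eps\Lambda/(4C_0)\rceil$. By
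Theorem~\ref{thm:ineq},
\[
\eps\Lambda a_1\le a_0\le2C_0\big((u-1)a_1+\Lambda a_u\big)
\le\eps\Lambda a_1/2+2C_0\Lambda a_u.
\]
Hence $a_u\ge\eps a_1/(4C_0)$, and $2^u\ge n^{\eps/(4C_0)}$.

(c) By Theorem~\ref{thm:curve}, it suffices to check that
$a_j=L^{-\lfloor j/L\rfloor}$ is $1$-admissible. Let $i<j$ and $o=j\bmod L$. If
$a_i=a_j$, there is nothing to prove. Otherwise $i<j-o$. As $2^L\ge L$, the
product $2^ia_i$ is largest for $i=j-o-1$, and so
\[
2^ia_i\le2^{j-o}La_j\le2^j(L-o)a_j\le2^j\sum_{t=0}^{\Lambda-1}a_{j+t}.\qedhere
\]
\end{proof}

\end{document}
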